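# What nonlinearity buys: A square-root law for quadratic reduced models of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic reduced models have been proposed for linear control systems whose Hankel singular values decay slowly, with guarantees for inputs from a prescribed signal generator. We determine what they can achieve for *all* inputs of energy at most one. We consider single-input single-output systems with square-integrable impulse response and measure the peak output error, which for linear reduced models is the $\mathcal H_2$ error. For every such system, a quadratic model improves the optimal linear error of order $r$ by a factor $\sqrt r$, and no continuous nonlinear model improves it by more. Both statements hold up to an additive tolerance and up to factors, in order and error, that are polylogarithmic in the time–bandwidth product at that tolerance. For advection observed through its spatial mean and for a damped wave equation, the optimal nonlinear error is exactly of order $1/r$, while linear errors are at least of order $1/\sqrt r$. The results concern state dimension. Our quadratic models have a prescribed nonzero initial state, and we do not bound their coefficients or simulation cost.

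**Keywords:** Quadratic manifolds · Model order reduction · $\mathcal H_2$ approximation · Kolmogorov $n$-width · LTI systems · Transport-dominated problems

## 1. Introduction

Model order reduction replaces a large dynamical system by a reduced-order model (ROM) with few states. For linear time-invariant (LTI) systems, the limits of linear ROMs are well understood. The Kolmogorov widths of the Hankel operator are the Hankel singular values [21], and for systems with transport or delay these decay only algebraically [14]. This has motivated nonlinear approximations, surveyed in [16]. Quadratic manifolds [4, 13] are among the most widely used, and their approximation error is bounded below by a linear width of dimension $O(r^2)$ [9].

Padhi and Gugercin [19] recently gave a system-theoretic construction of quadratic ROMs for LTI systems. Their model has $r$ states and matches the steady-state response to a signal generator with $O(r^2)$ frequencies. The guarantee covers the $r$-parameter family of inputs that this generator produces. Linear theory, by contrast, certifies a ROM for every input: the $\mathcal H_2$ error is the largest peak output error over all inputs of unit energy [2]. This leaves a basic question. Can a nonlinear ROM beat the best linear ROM in this worst-case sense, and by how much?

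We answer it for single-input single-output systems. Let $e_r^{\rm lin}$, $e_r^{\rm quad}$ and $e_r^{\rm nl}$ be the least worst-case peak errors of linear, quadratic and arbitrary continuous ROMs of order $r$. Let $2^L$ be the ratio of the longest to the shortest time scale needed to resolve the impulse response to accuracy $\eta$ (Definition 2.1). We prove, with a universal constant $C$, that
$$
e^{\rm quad}_{CLr}\le CL^{3/2}\,\frac{e^{\rm lin}_r}{\sqrt r}+3\eta,
\qquad
e^{\rm nl}_r\ge\frac{e^{\rm lin}_{8Lr}-3\eta}{5\sqrt{Lr}} .
\tag{1}
$$
The contributions are as follows.

- Theorems 4.5 and 5.4 establish (1) for each square-integrable impulse response. Under mild smoothness and decay assumptions, nonlinearity therefore raises the algebraic convergence rate by exactly $1/2$, and quadratic models already attain this gain (Corollary 5.5).
- Every stable finite-dimensional system has a quadratic ROM of relative error $\varepsilon$ and order $O(\varepsilon^{-2}\log^4(4\kappa/\varepsilon))$. Here $\kappa$ is its time–bandwidth product, and the full order does not enter (Corollary 5.5).
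- For impulse responses of bounded variation with sufficient decay and a jump at a positive time, Theorem 6.1 gives the sharp rate $1/r$ without logarithms. Linear ROMs need order at least $cr^2$ for the same error, so the saving identified in [19] is possible for all inputs at once.

The closest earlier results are static. For an operator on the unit ball of a Hilbert space, Gelfand and Bernstein numbers differ in rate by at most $1/2$; see Krieg, Novak and Ullrich [18] and the references there. Sobolev embeddings into $L^\infty$ show such a gap [11, 12, 17]. In those results an encoder sees the whole input at once. A ROM must update its state causally, forever, from that state and the current input alone. Moreover, the competitor in (1) is a rational transfer function, not a subspace. To our knowledge, neither inequality in (1) was known.

We borrow several ideas. These are the antipodal argument of [11], Haar thresholding as in [12], and the merge-and-reduce scheme originating in [5]. Our differential equations use clocked registers as in [8], and encode data by Kronecker's theorem as in [6, 22]; see [7, 15] for related universality results. Hankel operators were used to bound $\mathcal H_2$ errors from below in [3], whereas Lemma 5.3 uses them for an upper bound.

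Section 2 collects background, and Section 3 defines the model classes. Section 4 constructs the quadratic ROMs. Section 5 proves the lower bound and its consequences. Section 6 treats transport-dominated benchmarks.

## 2. Background

### 2.1. Notation

All functions are real unless stated otherwise. We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean norm, and $C,c$ for positive universal constants that may change between occurrences. Functions on $(0,\infty)$ are extended by zero. The full-order model is
$$
y(t)=(h*u)(t),\qquad h\in L^2(0,\infty),\qquad u\in\mathcal U:=\{u\in L^2(0,\infty):\|u\|\le1\}.
$$
For a stable system $\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu$, $y=\mathbf C\mathbf x$, we have $h(t)=\mathbf Ce^{\mathbf At}\mathbf B$. For $t\ge0$, let $h_t=h(t+\cdot)|_{(0,\infty)}$. Let $\omega_h(s)=\sup_{0\le s'\le s}\|h(\cdot+s')-h\|_{L^2(\mathbb R)}$, and note that $\omega_h(ks)\le k\,\omega_h(s)$ for integers $k\ge1$.

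### 2.2. Peak error and resolution

The *error* of a ROM with output $y_r$ is
$$
\sup_{u\in\mathcal U}\ \sup_{t\ge0}|y(t)-y_r(t)| .
$$
For a linear ROM with impulse response $g$, it equals $\|h-g\|$, the $\mathcal H_2$ error. Let $e_r^{\rm lin}$ be its infimum over stable linear models of order at most $r$.

**Definition 2.1.** Let $L\ge1$ be an integer and $\eta>0$. We call $h$ *$(L,\eta)$-resolved* if, for some $\tau>0$ and $T=2^L\tau$,
$$
\omega_h(\tau)\le\eta,\qquad \|\min(1,t/T)\,h\|\le\eta .
$$

Every $h\in L^2$ is $(L,\eta)$-resolved for large $L$. Two cases give explicit values.

**(R1)** If $\omega_h(s)=O(s^\theta)$ and $t^\theta h\in L^2$ for some $\theta\in(0,1]$, then $L=O(\log(1/\eta))$ suffices as $\eta\to0$.

**(R2)** For a nonzero stable finite-dimensional system, put $\kappa=\|th\|\,\|h'\|/\|h\|^2\ge1/2$, with norms on $(0,\infty)$. Since $\|h\|_\infty^2\le2\|h\|\|h'\|$, we have $\omega_h(s)^2\le4s\|h\|\|h'\|$. Hence $L=\lceil\log_2(4\kappa/\varepsilon^3)\rceil$ suffices for $\eta=\varepsilon\|h\|$ and $0<\varepsilon\le1$.

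### 2.3. Two classical theorems

Let $\Gamma_f$ be the Hankel operator on $L^2(0,\infty)$ with kernel $f(t+s)$. Its Hilbert–Schmidt norm satisfies $\|\Gamma_f\|_{\rm HS}^2=\int_0^\infty tf(t)^2\,dt$.

**Theorem 2.2** (Adamjan–Arov–Krein [1]; see [20]). *For $f\in L^1\cap L^2$ and $k\ge1$, there is a real stable linear model of order at most $k$ whose impulse response $g$ satisfies $\operatorname{rank}\Gamma_g\le k$ and $\|\Gamma_f-\Gamma_g\|=\sigma_{k+1}(\Gamma_f)$.*

**Theorem 2.3** (Carl–Pajor [10], in dual form). *Let $A\in\mathbb R^{M\times n}$ have rows of norm at most one, and let $1\le m\le M$. There is a subspace $X\subset\mathbb R^M$ of dimension at most $m$ such that, for all $x$,*
$$
\operatorname{dist}_{\ell^\infty}(Ax,X)\le C\sqrt{\log(1+M/m)/m}\;|x| .
$$

## 3. Defining the reduced systems

**Definition 3.1.** A *quadratic ROM* of order $r$ is a system
$$
\dot{\mathbf x}_r=\mathbf A_r\mathbf x_r+\mathbf H_r(\mathbf x_r\otimes\mathbf x_r)+\mathbf B_ru,\qquad y_r=\mathbf C_r\mathbf x_r,
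\tag{2}
$$
with constant matrices and a prescribed initial state in $\mathbb R^r$, whose trajectories are bounded uniformly in $t\ge0$ and $u\in\mathcal U$. We write $e_r^{\rm quad}$ for the infimum of the error over orders at most $r$.

These models belong to the class in [19], obtained from the ansatz $\mathbf x\approx\mathbf V_1\mathbf x_r+\mathbf V_2(\mathbf x_r\otimes\mathbf x_r)$ and a test matrix $\mathbf W$.

**Proposition 3.2.** *Let $(\mathbf A,\mathbf B)$ be controllable of order $n\ge2r+4$, and let $\mathbf C\ne0$. For every system (2) there are $\mathbf V_1,\mathbf V_2,\mathbf W$ with $\mathbf W^\top\mathbf B=\mathbf B_r$ and*
$$
\begin{bmatrix}\mathbf W^\top\\ \mathbf W^\top\mathbf A\\ \mathbf C\end{bmatrix}
\begin{bmatrix}\mathbf V_1&\mathbf V_2\end{bmatrix}
=\begin{bmatrix}\mathbf I&0\\ \mathbf A_r&\mathbf H_r\\ \mathbf C_r&0\end{bmatrix}.
$$

*Proof.* Use coordinates in which $\mathbf B=\mathbf e_1$ and $\mathbf A\mathbf e_j=\mathbf e_{j+1}$ for $j<n$. Choose $r$ disjoint pairs $\{j_i,j_i+1\}\subset\{2,\dots,n-1\}$. If $\mathbf C$ has a nonzero entry in this range, choose them to avoid one such entry. Let row $i$ of $\mathbf W^\top$ be $(\mathbf B_r)_i\mathbf e_1^\top+\mathbf e_{j_i+1}^\top$. Row $i$ of $\mathbf W^\top\mathbf A$ is then $\mathbf e_{j_i}^\top$ plus a multiple of $\mathbf e_n^\top$. These $2r$ rows and $\mathbf C$ are linearly independent, so we can solve for $\mathbf V_1$ and $\mathbf V_2$. ∎

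The proposition concerns the reduced equations only. We do not claim that this manifold approximates the full state.

Our lower bounds hold for a much larger class.

**Definition 3.3.** A *continuous ROM* of order $r$ assigns to each $u\in\mathcal U$ a state $z(t;u)\in\mathbb R^r$ and an output $y_r(t;u)$ such that:

1. for each $t$, the map $u\mapsto z(t;u)$ is continuous;
2. if $z(t;u)=z(t;\tilde u)$ and $u=\tilde u$ after time $t$, then the two outputs agree after time $t$.

We write $e_r^{\rm nl}$ for the infimum of the error over this class.

This includes all well-posed differential equations with $r$ states, time-varying or not, with any output map. In particular, $e_r^{\rm nl}\le e_r^{\rm quad}\le e_r^{\rm lin}$.

## 4. Constructing quadratic ROMs beyond the $\mathcal H_2$ optimum

This section proves the first inequality in (1) in three steps. Proposition 4.3 approximates any finite convolution by a small nonlinear recursion. Theorem 4.4 realizes such a recursion as a quadratic system. Theorem 4.5 applies both to the error of a linear ROM.

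### 4.1. Compressing the input history

**Definition 4.1.** A *sampled model* of order $\nu$ and step $\delta>0$ is a recursion
$$
z_0=0,\qquad z_{k+1}=F_k(z_k,v_k),\qquad v_k=\delta^{-1/2}\int_{k\delta}^{(k+1)\delta}u\,dt .
$$
The maps $F_k:\mathbb R^\nu\times\mathbb R\to\mathbb R^\nu$ are continuous and periodic in $k\in\mathbb Z$, with $F_k(0,0)=0$. We require *finite memory*: for some $N_0$, the result of any $N_0$ consecutive steps is independent of the starting state. The output $\hat y_k$ is the first coordinate of $z_k$. The error is the supremum of $|y(t)-\hat y_k|$ over $u\in\mathcal U$, $k\ge0$ and $t\in[k\delta,(k+2)\delta]$.

Note that $\sum_k v_k^2\le1$ for $u\in\mathcal U$. We will compress blocks of samples repeatedly, so the compression must not increase their norm.

**Lemma 4.2.** *Let $a_1,\dots,a_M\in\mathbb R^n$ have norm at most one, and let $1\le m\le M$. There are continuous maps $E:\mathbb R^n\to\mathbb R^{m+1}$ and $D:\mathbb R^{m+1}\to\mathbb R^n$, vanishing at $0$, such that $\hat x=D(E(x))$ satisfies*
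$$
|\hat x|\le|x|,\qquad \max_i|\langle a_i,x-\hat x\rangle|\le C\sqrt{\log(1+M/m)/m}\;|x| .
$$

*Proof.* Let $A$ have rows $a_i$, and take $X$ from Theorem 2.3. Put $p=2+\log M$, so that $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$ on $\mathbb R^M$. Let $\xi(x)$ be the point of $X$ nearest to $Ax$ in $\ell^p$, and set $E(x)=(\xi(x),|x|)$. Define $D(\xi,\rho)$ as the minimizer of $\|Aw-\xi\|_p$ over $w\in\operatorname{ran}A^\top$ with $|w|\le\max(\rho,0)$.

Both minimizers are unique by strict convexity, and hence depend continuously on the data. Clearly $|\hat x|\le|x|$. The orthogonal projection of $x$ onto $\operatorname{ran}A^\top$ is admissible in the definition of $\hat x$. Therefore $\|A(x-\hat x)\|_p\le2\|Ax-\xi(x)\|_p$, and Theorem 2.3 gives the bound. ∎

**Proposition 4.3.** *Let $N=2^Lm$ with integers $L,m\ge1$, and let $\mathbf f=(f_0,\dots,f_{N-1})$. There is a sampled model of order $(L+2)(m+1)$ such that, for all $k$ and all $v\in\ell^2$ vanishing at negative indices,*
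$$
\Big|\hat y_k-\sum_{j=0}^{N-1}f_jv_{k-1-j}\Big|\le CL^{3/2}m^{-1/2}\,|\mathbf f|\,|v| .
$$

*Proof.* Extend $\mathbf f$ by zero and put $a^{(k)}=(f_{k-1-s})_{s\in\mathbb Z}$. For $0\le i\le L$, a *block of level $i$* is an integer interval $[q2^im,(q+1)2^im)$. Subscripts denote restriction to a block.

For a fixed level, the restrictions $a_B^{(k)}$ comprise at most $2N$ distinct nonzero vectors. Normalize them and apply Lemma 4.2 with $M=2N$. This gives maps $E_i,D_i$ with error factor $\gamma=C\sqrt{L/m}$.

For a block $B$ of level $0$, put $x_B=v_B$. For a higher block with halves $B',B''$, put $x_B=(\hat x_{B'},\hat x_{B''})$. At level $i$, the *code* of $B$ is $E_i(x_B)$, and $\hat x_B=D_i(E_i(x_B))$. We claim that, for every $a=a^{(k)}$,
$$
|\hat x_B|\le|x_B|\le|v_B|,\qquad |\langle a_B,v_B-\hat x_B\rangle|\le(i+1)\gamma\,|a_B|\,|v_B| .
\tag{3}
$$
The first part follows by induction from Lemma 4.2. For the second, induction and the Cauchy–Schwarz inequality give
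$$
|\langle a_B,v_B-x_B\rangle|\le i\gamma\big(|a_{B'}||v_{B'}|+|a_{B''}||v_{B''}|\big)\le i\gamma|a_B||v_B| .
$$
Replacing $x_B$ by $\hat x_B$ adds at most $\gamma|a_B||v_B|$, which proves (3).

At time $k$, let $q=\lfloor k/N\rfloor$. The interval $[(q-1)N,k)$ contains the last $N$ indices. It is a disjoint union of one block of level $L$, at most one block of each lower level, and fewer than $m$ remaining indices. The state holds the codes of these blocks, the remaining samples, and the output. Unused slots are set to zero. This requires $(L+2)(m+1)$ coordinates.

When a sample completes a block of level $0$, we encode that block. Whenever both halves of a block are available, we decode them and encode their concatenation, as in a binary carry. A new block of level $L$ overwrites the old one. These updates are continuous, have period $N$, and erase the starting state within $2N$ steps.

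The output is the inner product of $a^{(k)}$ with the decoded blocks and the remaining samples. The blocks are disjoint, so (3) and Cauchy–Schwarz bound its error by $(L+1)\gamma|\mathbf f||v|$. ∎

### 4.2. Realization by a quadratic system

The next theorem converts any sampled model into the form (2). The order it needs does not depend on how complicated the maps $F_k$ are.

**Theorem 4.4.** *If $h$ has a sampled model of order $\nu$ and error $\varepsilon$, then $e^{\rm quad}_{6\nu+24}\le\varepsilon$.*

*Proof.* We build a system that executes one step of the recursion on each interval $[k\delta,(k+1)\delta]$. It is first driven by periodic signals, which we then generate internally. Fix $\varepsilon_1\in(0,1)$, and set $z_{-1}=0$, $v_{-1}=0$.

*Step 1: Tolerance to errors.* Finite memory and $|v_k|\le1$ confine all $z_k$ to one ball. There is $\varepsilon_2\in(0,\varepsilon_1)$ with the following property. If $\tilde z_{-1}=0$ and
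$$
|\tilde v_j-v_j|\le\varepsilon_2,\qquad|\tilde z_{j+1}-F_j(\tilde z_j,\tilde v_j)|\le\varepsilon_2\qquad(-1\le j<k),
$$
then $|\tilde z_k-z_k|\le\varepsilon_1$.

To see this, let $j_0=\max(-1,k-N_0)$. By induction, $\tilde z_{j_0}$ lies within distance one of the ball. The exact recursion started from $\tilde z_{j_0}$ arrives at $z_k$. It takes at most $N_0$ steps, each by one of finitely many maps that are uniformly continuous on bounded sets.

*Step 2: Reading the input.* Let $\dot w=-\lambda w+u$ with $w(0)=0$, and put $w_k=w(k\delta)$, $w_{-1}=0$. Then $|w|\le w_*:=(2\lambda)^{-1/2}$. The variation of $w$ on an interval of length $s$ is at most $\sqrt s+s\lambda w_*$. Also,
$$
|(w_{k+1}-w_k)/\sqrt\delta-v_k|\le\sqrt{\lambda\delta/2}.
$$
Fix $\lambda>0$ so that the right side is at most $\varepsilon_2/2$. For $Z=(z,\hat w)\in\mathbb R^{\nu+1}$, define
$$
\Phi_k(Z,\xi)=\big(F_{k-1}(z,(\xi-\hat w)/\sqrt\delta),\ \xi\big),\qquad\varepsilon_3=\varepsilon_2\min(1,\sqrt\delta/2).
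$$
Suppose that $Z_{-1}=0$ and that, up to some index,
$$
|Z_k-\Phi_k(Z_{k-1},w_k)|\le\varepsilon_3 .
\tag{4}
$$
By Step 1, the $z$-part of $Z_k$ is then within $\varepsilon_1$ of $z_k$ up to that index. In particular, $Z_k$ stays in a fixed closed ball $\mathcal B$.

It suffices to build a quadratic system with uniformly bounded trajectories and a component $Z(t)$, $Z(0)=0$, that has two properties:

- $Z_k:=Z((k+1)\delta)$ satisfies (4) for all $k\ge0$;
- on $[k\delta,(k+1)\delta]$, $Z(t)$ stays within $\varepsilon_3$ of the segment $[Z_{k-1},Z_k]$.

The first coordinate of $Z(t)$ then approximates $y(t)$ to within $\varepsilon+2\varepsilon_1$.

*Step 3: A system driven by periodic signals.* Introduce states $\xi,\theta,\rho\in\mathbb R$ and $Y,Z\in\mathbb R^{\nu+1}$, with
$$
\begin{aligned}
\dot\xi&=p_1(w-\xi),&\dot\theta&=-p_1\theta+b^\top(Z,\xi),&\dot\rho&=\theta\rho+p_2(1-\rho),\\
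\dot Y&=-p_2Y+a\rho,&\dot Z&=p_3(Y-Z).
\end{aligned}
\tag{5}
$$
Including $w$, there are $2\nu+6$ states. The signals $p_1,p_2,p_3\ge0$, $b\in\mathbb R^{\nu+2}$ and $a\in\mathbb R^{\nu+1}$ also have $2\nu+6$ components.

By the Stone–Weierstrass theorem, each of the finitely many $\Phi_k$ is within $\varepsilon_3/4$, on $\mathcal B\times[-w_*,w_*]$, of a finite sum
$$
\Psi_k(Z,\xi)=\sum_j a_j\exp\big(\chi_j^\top(Z,\xi)\big).
$$
Divide $[k\delta,(k+1)\delta]$ into four equal phases. In each phase, only the signals mentioned are nonzero.

1. The signal $p_1$ has integral $K$ and is supported in $[k\delta,k\delta+s]$. As $K\to\infty$ and $s\to0$, this sets $\xi=w_k$ and $\theta=0$.
2. The signal $p_2$ has integral $K$. In the same limit, this sets $\rho=1$ and $Y=0$.
3. Take $b=\ddot\chi$, where the smooth curve $\chi(t)$ vanishes near both ends of the phase and rests at each $\chi_j$ in turn. The signal $a$ is supported in the rests and has integral $a_j$ over the $j$th one. Starting from $(\theta,\rho,Y)=(0,1,0)$, the solution is $\theta=\dot\chi^\top(Z,\xi)$ and $\rho=\exp(\chi^\top(Z,\xi))$. The phase ends with $(\theta,\rho,Y)=(0,1,\Psi_k(Z,\xi))$.
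4. The signal $p_3$ has integral $K$. This moves $Z$ along a segment toward $Y$.

All signals can be chosen continuous and periodic. Within each phase the equations are triangular and linear in each unknown, so solutions exist throughout.

Let $R$ exceed by one the largest of $1$, $w_*$, and the values of all $|\Psi_k|$ on $\mathcal B\times[-w_*,w_*]$. Let $\mathcal K$ be the set where $Z\in\mathcal B$ and $|\xi|,|\theta|,|\rho|,|Y|\le R$. As $K\to\infty$ and $s\to0$, the state at the end of the step converges to
$$
(\xi,\theta,\rho,Y,Z)=(w_k,0,1,\Psi,\Psi),\qquad\Psi=\Psi_k(Z(k\delta),w_k).
$$
The convergence is uniform in $k$, in $u\in\mathcal U$, and in the starting state in $\mathcal K$. Fix $K$ and $s$ so that the discrepancy is at most $\varepsilon_3/4$.

*Step 4: Perturbing the signals.* Relabel all signal components as $p_l$, and write (5) as
$$
\dot X=G_0(X,w)+\sum_lp_lG_l(X,w),
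$$
with $G_0$ quadratic and each $G_l$ affine. Let continuous signals $\tilde p_l$ satisfy, on every step,
$$
\int_{k\delta}^{(k+1)\delta}|\tilde p_l|\le K_*,\qquad\sup_{t\in[k\delta,(k+1)\delta]}\Big|\int_{k\delta}^t(\tilde p_l-p_l)\Big|\le\zeta .
\tag{6}
$$
Let $X$ and $\tilde X$ start at the same point of $\mathcal K$ and be driven by $p$ and $\tilde p$, respectively. Suppressing $w$,
$$
\tilde X-X=\int\big[G_0(\tilde X)-G_0(X)\big]+\sum_l\int\tilde p_l\big[G_l(\tilde X)-G_l(X)\big]+\sum_l\int(\tilde p_l-p_l)G_l(X).
$$
The pair $(X,w)$ has uniformly bounded size and variation on the step. Integration by parts therefore makes the last sum $O(\zeta)$. Gronwall's inequality, applied while $|\tilde X-X|\le1$, gives $|\tilde X-X|=O(\zeta)$ on the whole step.

For fixed $K_*$ and small $\zeta$, this difference is at most $\varepsilon_3/4$. Then (4) and the segment property hold on this step, and the final state is again in $\mathcal K$. Starting from $X(0)=0$, induction gives both properties and uniform boundedness for all times.

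*Step 5: Generating the signals.* Rescale time so that the period is $2\pi$, and fix $M>\max_l\|p_l\|_\infty$. For an integer $J\ge1$, put $t_j=\pi(4j+1)/(2J)$ for $0\le j<J$. The numbers $\cos t_j$ are distinct. Hence any nontrivial integer combination of the functions $\gamma\mapsto e^{\gamma\cos t_j}$ has only countably many zeros. We can thus choose $\gamma$ so that $\phi(t)=e^{\gamma\cos t}$ has rationally independent values at the $t_j$.

By Kronecker's theorem there are real $\alpha_l$ with
$$
|M\cos(\alpha_l\phi(t_j))-p_l(t_j)|\le1/J\quad\text{for all }j .
$$
Let $P(t)$ be the multiple of $e^{\beta\cos J(t-t_0)}$ with mean one, and set
$$
\pi_l=MP\,e^{\mathrm i\alpha_l\phi},\qquad\tilde p_l=\operatorname{Re}\pi_l .
$$
The signal $\tilde p_l$ has period $2\pi$, and $\int_0^{2\pi}|\tilde p_l|\le2\pi M$ whatever the parameters.

Consider the cell of length $2\pi/J$ centered at $t_j$. As $\beta\to\infty$, the integral of $\tilde p_l$ over this cell tends to $(2\pi/J)M\cos(\alpha_l\phi(t_j))$. Any part of a cell contributes at most $2\pi M/J$. Comparison with Riemann sums of $p_l$ shows that (6) holds, with fixed $K_*$ and any prescribed $\zeta$, once $J$ and then $\beta$ are large.

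Finally, the sines and cosines of $t$ and $J(t-t_0)$ solve a linear system with four states. In terms of them,
$$
\ddot\phi=-\gamma\phi\cos t-\gamma\dot\phi\sin t,\qquad
\dot\pi_l=\big(-\beta J\sin J(t-t_0)+\mathrm i\alpha_l\dot\phi\big)\pi_l .
$$
This is an autonomous quadratic system with $6+2(2\nu+6)$ real states and a periodic solution. Coupling it to (5) gives a system (2) of order $6\nu+24$. Since $\varepsilon_1$ was arbitrary, the theorem follows. ∎

### 4.3. The error guarantee

**Theorem 4.5.** *If $h$ is $(L,\eta)$-resolved, then for every $r\ge1$,*
$$
e^{\rm quad}_{CLr}\le CL^{3/2}\,\frac{e_r^{\rm lin}}{\sqrt r}+3\eta .
$$

*Proof.* Let $g$ be the impulse response of a stable linear model of order at most $r$, and put $\varepsilon_0=\|h-g\|$. The poles of $g$ are arbitrary, so we first regularize. With $\tau,T$ from Definition 2.1, define
$$
\mathcal Rf=\varphi_\tau*(e^{-t/T}f),\qquad\varphi_\tau(t)=\tau^{-1}e^{-t/\tau}\quad(t>0).
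$$
Then $\mathcal Rg$ is stable of order at most $r+1$. Moreover,
$$
\|h-\mathcal Rh\|\le\int_0^\infty\varphi_\tau(s)\,\omega_h(s)\,ds+\|(1-e^{-t/T})h\|\le\frac{\eta}{1-e^{-1}}+\eta\le3\eta .
$$
The residual $f=\mathcal R(h-g)$ belongs to $H^1(\mathbb R)$. By Plancherel's theorem, Young's inequality and $T\ge2\tau$,
$$
\|f\|\le\varepsilon_0,\qquad\|f'\|\le\varepsilon_0/\tau,\qquad\|e^{t/T}f\|\le2\varepsilon_0 .
$$

Put $s=\lceil\sqrt r\,\rceil$, $m=s^2$, $\delta=\tau/s$ and $N=2^Lm$, so that $N\delta=sT$. Let $\bar f$ equal the average of $f$ on each cell $[j\delta,(j+1)\delta)$ with $0\le j<N$, and zero elsewhere. Then
$$
\|f-\bar f\|\le\delta\|f'\|+2\varepsilon_0e^{-s}\le2\varepsilon_0/s .
$$
With $f_j=\delta^{-1/2}\int_{j\delta}^{(j+1)\delta}f$, we have $(\bar f*u)(k\delta)=\sum_{j<N}f_jv_{k-1-j}$ and $|\mathbf f|\le\varepsilon_0$. For $u\in\mathcal U$, the output $f*u$ changes by at most $2\delta\|f'\|\le2\varepsilon_0/s$ over two steps.

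Proposition 4.3 thus gives a sampled model for $f$ of order $O(Lr)$ and error at most $CL^{3/2}\varepsilon_0/\sqrt r$. Realize it by Theorem 4.4 and connect it in parallel with $\mathcal Rg$. Since $h=\mathcal Rg+f+(h-\mathcal Rh)$, taking the infimum over $g$ proves the claim. ∎

The construction is summarized below.

> **Algorithm 1: Quadratic correction of a linear ROM**
>
> 1. Choose any stable linear ROM $g$ of order $r$, for instance an $\mathcal H_2$-optimal one.
> 2. Form $\mathcal Rg$ and the residual $f=\mathcal R(h-g)$.
> 3. Sample $f$ and build the recursion of Proposition 4.3.
> 4. Realize the recursion by Theorem 4.4, in parallel with $\mathcal Rg$.

**Remark 4.6.** The gain in accuracy arises in Step 3 of the algorithm, which uses only finite-dimensional convex minimization. Step 4 is an existence result. Its coefficients may be enormous, and its internal generator must be initialized exactly.

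**Remark 4.7.** The energy budget is part of the design. A system (2) started at the origin behaves like its linear part as the input amplitude tends to zero. Its *relative* error therefore cannot stay below $e_r^{\rm lin}$ at all amplitudes.

## 5. The limits of nonlinear reduction

We now show that no continuous ROM gains substantially more. The link between linear and nonlinear errors is the Kolmogorov width of the shifted impulse responses,
$$
d_k=\inf_{\dim V\le k}\ \sup_{t\ge0}\operatorname{dist}(h_t,V),\qquad V\subset L^2(0,\infty).
$$
The shifts of a linear ROM of order $k$ span at most $k$ dimensions, so $d_k\le e_k^{\rm lin}$.

### 5.1. From nonlinear models to widths

**Lemma 5.1.** *For every subspace $S\subset L^2(0,\infty)$ of dimension $r+1$,*
$$
e_r^{\rm nl}\ge\min_{\varphi\in S,\ \|\varphi\|=1}\ \sup_{t\ge0}|\langle h_t,\varphi\rangle| .
$$

*Proof.* Fix a continuous ROM and $t_*>0$. For a unit vector $\varphi\in S$, let $u_\varphi(s)=\varphi(t_*-s)$ on $[0,t_*]$ and $u_\varphi=0$ afterwards. By the Borsuk–Ulam theorem, some $\varphi$ satisfies $z(t_*;u_\varphi)=z(t_*;-u_\varphi)$. The ROM gives the same output for both inputs after $t_*$.

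The true outputs at time $t_*+t$ are $\pm\int_0^{t_*}h(t+s)\varphi(s)\,ds$. Hence the error is at least $\sup_t|\langle h_t,\varphi\rangle|-\|h_{t_*}\|$. Let $t_*\to\infty$. ∎

**Lemma 5.2.** *For $r\ge1$, we have $e_r^{\rm nl}\ge d_{2r-1}/(2\sqrt r)$.*

*Proof.* We use the classical maximal-volume selection. Assume $d:=d_{2r-1}>0$. The set $\{h_t:t\ge0\}\cup\{0\}$ is compact and spans at least $2r$ dimensions. Choose elements $g_1,\dots,g_{2r}$ of it whose Gram matrix $G$ has maximal determinant.

By maximality, each $g_i$ is a farthest point of the set from the span of the others. Its distance from that span is therefore at least $d$, which means $(G^{-1})_{ii}\le d^{-2}$. If $\lambda_1\ge\dots\ge\lambda_{2r}$ are the eigenvalues of $G$, then
$$
r/\lambda_{r+1}\le\operatorname{tr}G^{-1}\le2r/d^2 .
$$
Let $S$ be spanned by the leading $r+1$ eigenvectors of $\varphi\mapsto\sum_i\langle g_i,\varphi\rangle g_i$. Every unit vector $\varphi\in S$ satisfies
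$$
\max_i|\langle g_i,\varphi\rangle|^2\ge\frac{\lambda_{r+1}}{2r}\ge\frac{d^2}{4r}.
$$
Now apply Lemma 5.1. ∎

### 5.2. From widths to linear models

A subspace that approximates all shifts of $h$ need not be shift invariant, so it does not define an LTI model. The next lemma builds one, one time scale at a time.

**Lemma 5.3.** *If $h$ is $(L,\eta)$-resolved and $k\ge1$, then $e^{\rm lin}_{4Lk}\le\sqrt{6L}\,d_k+3\eta$.*

*Proof.* Fix $d>d_k$ and an orthogonal projection $Q$ of rank at most $k$ with $\|(I-Q)h_t\|\le d$ for all $t$. For $\alpha>0$, let $\Gamma$ be the Hankel operator of $e^{-\alpha t}h$, with singular values $\sigma_j$. Its kernel differs from the kernel $e^{-\alpha(t+s)}(Qh_t)(s)$, of rank at most $k$, by $e^{-\alpha(t+s)}((I-Q)h_t)(s)$. Consequently,
$$
\sum_{j>k}\sigma_j^2\le\int_0^\infty e^{-2\alpha t}d^2\,dt=\frac{d^2}{2\alpha}.
$$
Theorem 2.2 gives $g_\alpha$ of order at most $2k$ such that $\Delta=\Gamma-\Gamma_{g_\alpha}$ has norm $\sigma_{2k+1}$. The rank bound gives $\sigma_{j+2k}(\Delta)\le\sigma_j$. Therefore
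$$
\int_0^\infty t\,|e^{-\alpha t}h-g_\alpha|^2dt=\|\Delta\|_{\rm HS}^2\le4k\sigma_{2k+1}^2+\sum_{j>2k}\sigma_j^2\le4\sum_{j>k}\sigma_j^2\le\frac{2d^2}{\alpha}.
\tag{7}
$$

Put $\alpha_j=2^j/T$ and $g=\sum_{j=0}^{L-1}(1-e^{-\alpha_jt})g_{\alpha_j}$. This is a stable model of order at most $4Lk$. Telescoping gives
$$
(e^{-t/T}-e^{-t/\tau})h-g=\sum_{j=0}^{L-1}(1-e^{-\alpha_jt})\,(e^{-\alpha_jt}h-g_{\alpha_j}).
$$
For every $t>0$,
$$
\sum_j\frac{(1-e^{-\alpha_jt})^2}{\alpha_jt}\le\sum_j\min\Big(\alpha_jt,\frac1{\alpha_jt}\Big)\le3 .
$$
Pointwise Cauchy–Schwarz and (7) now yield
$$
\|(e^{-t/T}-e^{-t/\tau})h-g\|^2\le6Ld^2 .
$$

Finally, $\|(1-e^{-t/T})h\|\le\eta$. Also $\|h\mathbf 1_{[0,i\tau]}\|\le\omega_h(i\tau)\le i\eta$, so
$$
\|e^{-t/\tau}h\|^2\le\eta^2\sum_{i\ge1}i^2e^{-2(i-1)}\le4\eta^2 .
$$
Add these errors and let $d\downarrow d_k$. ∎

### 5.3. The square-root law

Lemma 5.2 and Lemma 5.3 with $k=2r-1$ give the second half of (1).

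**Theorem 5.4.** *If $h$ is $(L,\eta)$-resolved, then for every $r\ge1$,*
$$
e^{\rm lin}_{8Lr}\le5\sqrt{Lr}\;e^{\rm nl}_r+3\eta .
$$

For a bounded sequence $e_r\ge0$, let $\operatorname{rate}(e)=\sup\{\beta\ge0:e_r=O(r^{-\beta})\}$.

**Corollary 5.5.**

1. *If $h$ satisfies the assumptions of (R1), then*
$$
\operatorname{rate}(e^{\rm nl})=\operatorname{rate}(e^{\rm quad})=\operatorname{rate}(e^{\rm lin})+\tfrac12 .
$$
2. *If $h$ is $(L,\eta)$-resolved, then $e^{\rm quad}_{CL^5r}\le e_r^{\rm nl}+4\eta$ for all $r\ge1$.*
3. *For $0<\varepsilon\le1$, every nonzero stable finite-dimensional system has a quadratic ROM of error at most $\varepsilon\|h\|$ and order at most $C\varepsilon^{-2}\log^4(4\kappa/\varepsilon)$.*

*Proof.* For the first claim, take $\eta=r^{-A}$ with $A$ arbitrarily large, so that $L=O(\log r)$. Since the errors decrease with the order, Theorems 4.5 and 5.4 give
$$
\operatorname{rate}(e^{\rm nl})\le\operatorname{rate}(e^{\rm lin})+\tfrac12\le\operatorname{rate}(e^{\rm quad}).
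$$
The inequality $e_r^{\rm nl}\le e_r^{\rm quad}$ closes the chain.

For the second, let $C\ge1$ be an integer constant for Theorem 4.5. Apply that theorem at order $r'=25C^2L^4r\ge8Lr$, and bound $e^{\rm lin}_{r'}$ by Theorem 5.4.

For the third, use (R2) with $\eta=\varepsilon\|h\|/12$, the bound $e_r^{\rm lin}\le\|h\|$, and Theorem 4.5 with $r=\lceil4C^2L^3/\varepsilon^2\rceil$. ∎

These results are informative when the linear error decays slowly. For exponentially decaying errors, the logarithmic change in order absorbs the factor $\sqrt r$.

**Remark 5.6** (The gain is not due to time variation). Suppose the state of a continuous ROM depends affinely on the input. In the proof of Lemma 5.1, every $\varphi$ in a subspace of codimension at most $r$ then gives coinciding states. The error is thus at least $d_r$. By Lemma 5.3, time-varying linear ROMs gain only logarithmic factors over LTI ones.

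**Remark 5.7** (The choice of norm matters). If $\Gamma_h$ is compact, repeat the proof of Lemma 5.1 with the $L^2$ norm of the output and the leading $r+1$ singular vectors. Every continuous ROM then has worst-case $L^2$ output error at least $\sigma_{r+1}(\Gamma_h)$. The Hankel barrier for output energy therefore persists for all nonlinear models.

Some dependence on $L$ in Theorem 4.5 is necessary.

**Proposition 5.8.** *For every $r$ there is a nonzero stable finite-dimensional system with $e_r^{\rm nl}\ge c\|h\|$.*

*Proof.* Put $k=2r+2$, and choose rationally independent $\mu_1,\dots,\mu_k>0$. Let $g_i(t)=2\sqrt\gamma\,e^{-\gamma t}\cos\mu_it$ and $h=k^{-1/2}\sum_ig_i$. As $\gamma\to0$, the $g_i$ become orthonormal, and
$$
\Big\langle h_t,\sum_ix_ig_i\Big\rangle\to k^{-1/2}\sum_ix_i\cos\mu_it
$$
uniformly for bounded $t$ and $x$. By Kronecker's theorem, on a fixed bounded interval the maximum of the limit is at least $\|x\|_1/(2\sqrt k)$ for every $x$.

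Kashin's theorem [17] provides a subspace of $\mathbb R^k$ of dimension $k/2=r+1$ on which $\|x\|_1\ge c\sqrt k\,|x|$. Apply Lemma 5.1 to the corresponding combinations of the $g_i$, with $\gamma$ small. ∎

## 6. Transport-dominated benchmarks

For the systems that motivate quadratic manifolds, the logarithms can be removed.

**Theorem 6.1.** *Let $h\in L^2(0,\infty)$ have bounded variation, and let its derivative measure $\mu$ on $\mathbb R$ satisfy $\int(1+t)^4\,d|\mu|<\infty$. Suppose $h$ jumps at some $t_0>0$. Then there are $c_h,C_h>0$ such that, for all $r\ge1$,*
$$
\frac{c_h}{r}\le e_r^{\rm nl}\le e_r^{\rm quad}\le\frac{C_h}{r},\qquad e_r^{\rm lin}\ge\frac{c_h}{\sqrt r}.
$$

*Proof.* *Lower bounds.* Let $J$ be the size of the jump. Choose $b\in(0,t_0)$ with $|\mu|([t_0-b,t_0+b]\setminus\{t_0\})\le|J|/2$. For a Lipschitz function $\psi$ supported in $[0,b]$,
$$
\langle h_t,\psi'\rangle=-\int\psi(s-t)\,d\mu(s).
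$$
Choosing $t$ to place a maximum of $|\psi|$ at $t_0$ gives $\sup_t|\langle h_t,\psi'\rangle|\ge|J|\|\psi\|_\infty/2$.

Let $\psi$ consist of $m$ adjacent triangular hats of width $b/m$ and heights $x_1,\dots,x_m$. Then $\|\psi'\|=2\sqrt{m/b}\,|x|$, so
$$
\frac{\sup_t|\langle h_t,\psi'\rangle|}{\|\psi'\|}\ge\frac{|J|\sqrt b}{4\sqrt m}\,\frac{\|x\|_\infty}{|x|}.
\tag{8}
$$
With $m=r+1$, Lemma 5.1 gives $e_r^{\rm nl}\ge|J|\sqrt b/(4(r+1))$.

Next take $m=2r$ and any $V$ of dimension at most $r$. The vectors $x$ with $\psi'\perp V$ form a subspace of dimension at least $r$. Its orthogonal projector has a diagonal entry of at least $1/2$, so it contains a nonzero $x$ with $\|x\|_\infty\ge|x|/\sqrt2$. By (8), $e_r^{\rm lin}\ge d_r\ge|J|\sqrt b/(8\sqrt r)$.

*Upper bound for compact support.* We show that a kernel supported in $[0,T]$, with total variation $\Lambda$ on $\mathbb R$, satisfies
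$$
e^{\rm quad}_{Cr}\le C\Lambda\sqrt T/r .
\tag{9}
$$
By rescaling time and rounding $r$, we may assume $T=1$ and $r=2^{j_0}$. With $U(t)=\int_0^tu$, the output is $y(t)=\int U(t-s)\,d\mu(s)$, and $\mu(\mathbb R)=0$. It thus suffices to know $U$ on $[t-1,t]$ up to an additive constant. A uniform error $\varepsilon$ in $U$ costs at most $\Lambda\varepsilon$.

Take $\delta=r^{-2}$. At time $t=k\delta$, let $u^k$ equal the average of $u$ on each $\delta$-cell in $[0,t]$, and zero elsewhere. Its primitive is within $\sqrt\delta=1/r$ of $U$ up to time $t$. Expand
$$
u^k=\Pi u^k+\sum_{j=j_0}^{2j_0-1}\ \sum_{|I|=2^{-j}}c_I\psi_I ,
$$
where $\Pi$ averages over cells of length $1/r$ and the $\psi_I$ are the orthonormal Haar functions. The primitive of $\psi_I$ is supported in $I$ and bounded by $2^{-j/2}$.

Put $m_j=\lceil r\,2^{-(j-j_0)/2}\rceil$. For completed intervals at level $j$, replace $c_I$ by
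$$
\tilde c_I=\operatorname{sign}(c_I)\max\big(|c_I|-m_j^{-1/2},0\big).
$$
Since $\sum c_I^2\le1$, at most $m_j$ of these numbers are nonzero. The replacement changes the primitive by at most
$$
\sum_j2^{-j/2}m_j^{-1/2}\le r^{-1}\sum_{i\ge0}2^{-i/4}\le7/r .
$$

A Vandermonde matrix $S_j$ with $2m_j$ rows and distinct nodes is injective on $m_j$-sparse vectors. Its inverse on the image of the sparse vectors in the unit ball is continuous, by compactness. Extend this inverse continuously by Tietze's theorem. For the current and the previous unit time interval, the sampled model stores:

- the $2r$ averages defining $\Pi u^k$;
- for each level $j$, the exact coefficient of the interval still in progress;
- for each level $j$ and each of the two unit intervals, the vector $S_j(\tilde c_I)_I$, with zeros for intervals not yet completed.

The first two items are updated linearly. When an interval $I$ is completed, $\tilde c_I$ times a column of $S_j$ is added to the third item, and the running coefficient is reset. At integer times the current data replace the previous data and are then reset. The output integrates the decoded primitive against $\mu$.

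This is a sampled model of order $2r+\sum_j(4m_j+1)+1=O(r)$. The true output changes by at most $\Lambda\sqrt{2\delta}$ over two steps, so the error is at most $10\Lambda/r$. Theorem 4.4 gives (9).

*General upper bound.* Split $h$ into the pieces $h\mathbf 1_{[i,i+1)}$. Since $h$ vanishes at infinity, their variations satisfy $\Lambda_i\le3|\mu|([i,\infty))=O((1+i)^{-4})$. Apply (9) to piece $i$ with $r_i=\lfloor r/(i+1)^2\rfloor$, using the zero model if $r_i=0$. The parallel connection has order $O(r)$ and error at most
$$
\frac Cr\sum_{i\ge0}\Lambda_i(i+1)^{5/2}=O(1/r).\qquad∎
$$

### 6.1. The advection equation

Consider $\xi_t+\xi_z=0$ on $(0,1)$ with inflow $\xi(0,t)=u(t)$. The outlet value used in [19] is, before discretization, a pure delay and has no finite $\mathcal H_2$ norm. We therefore observe spatial averages.

For $y=\int_0^1\xi\,dz$, we have $h=\mathbf 1_{[0,1]}$, and Theorem 6.1 applies. To reach error $\varepsilon$, a quadratic ROM needs $\Theta(1/\varepsilon)$ states, while a linear ROM needs $\Omega(1/\varepsilon^2)$.

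A narrow sensor gives a much larger gap. For $y=\sqrt n\int_{1-1/n}^1\xi\,dz$, the impulse response is $h=\sqrt n\,\mathbf 1_{[1-1/n,1]}$. Its shifts $h_{j/n}$, $0\le j<n$, are orthonormal, so $(e_r^{\rm lin})^2\ge d_r^2\ge1-r/n$. Error $1/2$ thus requires at least $3n/4$ linear states.

On the other hand, $\omega_h(s)^2\le2ns$, so $L=O(\log n)$ suffices for a fixed $\eta$. By Theorem 4.5, a quadratic ROM reaches error $1/2$ with $O(\log^4n)$ states.

### 6.2. The damped wave equation

Consider $\xi_{tt}+\gamma\xi_t=\xi_{zz}$ on $(0,1)$ with Dirichlet conditions and $0<\gamma<2\pi$. As in [19], apply a point force at $z=1/2$ and observe the displacement there. Then
$$
h(t)=e^{-\gamma t/2}\sum_{k\ \rm odd}\frac{2\sin\mu_kt}{\mu_k},\qquad\mu_k=\sqrt{k^2\pi^2-\gamma^2/4}.
$$
Replacing $\mu_k$ by $k\pi$ turns the sum into a square wave with jumps at the integers. The difference between the two sums has derivative
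$$
2t\sum_{k\ \rm odd}(k\pi-\mu_k)\sin k\pi t+O(t^2),\qquad k\pi-\mu_k=O(1/k).
$$
This derivative is locally square integrable with polynomial growth. Hence $h$ satisfies the assumptions of Theorem 6.1, with a jump at $t_0=1$. The optimal quadratic error is again of exact order $1/r$, against at least $c_h/\sqrt r$ for linear models.

## 7. Conclusions and future directions

We compared linear and nonlinear ROMs of single-input single-output LTI systems in the peak output error over all inputs of unit energy. Up to logarithmic factors and an additive tolerance, nonlinearity gains a factor $\sqrt r$ over the $\mathcal H_2$ optimum for each system, and quadratic models attain this gain. For the advection and wave benchmarks, the optimal rate $1/r$ holds without logarithms.

Three questions remain. The first is the optimal power of $L$ in (1), given that Proposition 5.8 rules out removing $L$ altogether. The second is the form of the law for several outputs. The third, and the most important in practice, is how much of the gain survives when the quadratic model must have moderate coefficients and be cheap to simulate.
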